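# What Symmetric DMD Recovers from a Convex $p$-Homogeneous Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Dynamic Mode Decomposition (S-DMD) fits one symmetric matrix to the snapshots of a flow. It returns orthonormal modes, each with a lifetime. We ask whether the modes that outlive time $t$ add up to the state of the flow at time $t$.

We consider exact, uniform samples of an entire gradient flow of a convex, absolutely $p$-homogeneous functional on $\mathbb R^M$, with the stationary component removed. For $1\le p<2$ we show that the squared reconstruction error, integrated over all scales with the measure $dt/t$, is at most $\ln\frac1{2-p}+O(1)$ times the energy of the signal, plus a rank truncation term. The bound is independent of the functional, the dimension and the sampling step. Without truncation, the error at scale $t$ is controlled by the energy which the flow dissipates near that scale. The influence of distant scales decays with any exponent below $1-p/2$.

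Examples in the limit of dense sampling show that the logarithm, its coefficient and the exponent cannot be improved, and that the integrated bound fails for $2\le p<4$. The estimates hold in the original time and under a rescaling of time by the norm. In contrast, the Rayleigh quotient rescaling used in Orthogonal Nonlinear Spectral decomposition (OrthoNS) can mix arbitrarily well separated eigenfunctions by a fixed angle, again under dense sampling.

## 1 Introduction

Separating a signal into scales is a basic step in image processing. Gradient flows of homogeneous functionals, such as the total variation (TV) and the $p$-Dirichlet energy, do this nonlinearly, and they are the basis of nonlinear spectral decompositions [3, 4, 5]. Dynamic Mode Decomposition (DMD) [2] separates time scales by fitting a linear system to snapshots.

Cohen, Azencot, Lifshits and Gilboa [1] brought the two together. They proved that DMD has a positive reconstruction error on the flow of a single eigenfunction when $p<2$, which they call the DMD paradox. They removed this error by rescaling time with a Rayleigh quotient. They also constrained the fitted matrix to be symmetric (S-DMD), and named the combined method OrthoNS. For general data they argued heuristically that the modes are approximate eigenfunctions. On images, they observed that bands of modes resemble the bands of the nonlinear spectral decomposition.

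This observation suggests the following question.

> For an arbitrary signal, does keeping the S-DMD modes with lifetime greater than $t$ reproduce the nonlinear flow at time $t$?

There is reason for doubt. The matrix is fitted once, to the whole trajectory, and almost all the snapshots come from the slowest scales.

The closest earlier result is due to Cohen, Berkov and Gilboa [6]. They recover the one-dimensional TV flow exactly, using a separate DMD of rank at most two between consecutive transition times, which are computed first. Cohen and Gilboa [7] describe further failures of DMD on homogeneous flows and replace it by dictionary fitting. On the side of the flow, exact orthogonality relations are known when $p=1$ and the subgradients are eigenfunctions [4, 5].

The symmetric fit is a Procrustes problem [8], also used in physics-informed DMD [9]. Boullé and Colbrook [10] prove weak convergence of the spectral measures of Hermitian DMD as the data and the dictionary grow. They assume that the Koopman operator is self-adjoint, an assumption not available here. We know of no earlier dimension-free error bound for a single symmetric fit to a general flow of this class.

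**Main contributions and structure of paper.** Throughout, the functional is convex, the signal $f$ is orthogonal to its kernel, and the whole trajectory is sampled exactly and uniformly.

1. For $1\le p<2$, in the original time, the squared error integrated over all scales is at most $(\ln\frac1{2-p}+C)\|f\|^2$ plus a truncation term (Theorem 1). For $p=1$ and dense sampling it is at most $3\|f\|^2$. This covers isotropic TV on any grid.
2. For the same flows, without truncation, we prove an estimate at each scale (Theorem 2). When the flow has well separated orthogonal spectral components, S-DMD recovers them at a rate independent of their number (Corollary 2).
3. Apart from the constant 3, Theorems 1 and 2 also hold when time is rescaled by $\|\psi\|^{2-p}$. This alternative is mentioned in a remark of [1], and it too removes the paradox for a single eigenfunction.
4. In the original time, with dense sampling, the threshold $p=2$, the growth $\ln\frac1{2-p}$ and the critical exponent $1-p/2$ are sharp (Theorem 3).
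5. With the Rayleigh quotient rescaling and dense sampling, modes can stay about $31.7^\circ$ away from every eigenfunction, however well the scales are separated (Theorem 4).

Section 2 fixes the setting and Section 3 proves the estimates. Section 4 gives the examples, one of which is constructed in Appendix A. Section 5 lists what remains open.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $v^{(j)}$ is the $j$th coordinate of $v$. The letters $C,c$ denote positive absolute constants. Any dependence on parameters is shown by subscripts.

### 2.1 The flow and its three clocks

Let $R:\mathbb R^M\to[0,\infty)$ be convex and absolutely $p$-homogeneous, $p\ge1$. Then $R=J^p/p$ for a seminorm $J$. The flow does not move the component in the kernel of $J$, so we restrict to the orthogonal complement of the kernel. Thus **$J$ is a norm**, and we take $f\ne0$.

Let $P(\psi)$ be the element of least norm in $-\partial R(\psi)$. We use the following standard facts [12]. The problem $\dot\psi\in-\partial R(\psi)$, $\psi(0)=f$, has a unique Lipschitz solution. Its right derivative is $P(\psi)$, its speed is nonincreasing, and $\frac{d}{dt}R(\psi)=-\|P(\psi)\|^2$ almost everywhere. Since $\partial R=J^{p-1}\partial J$ away from zero,
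$$
-\langle P(\psi),\psi\rangle=J(\psi)^p,\qquad |\langle P(\psi),v\rangle|\le J(\psi)^{p-1}J(v). \tag{1}
$$

We consider three parametrizations $\dot\psi=m\,P(\psi)$ of the same curve:
$$
m=1\ \ \textbf{(O)},\qquad m=\|\psi\|^{2-p}\ \ \textbf{(N)},\qquad m=-\frac{\langle P(\psi),\psi\rangle}{\|P(\psi)\|^2}\ \ \textbf{(TRC)}.
$$
These are the original time, the norm rescaling, and the rescaling used by OrthoNS. Write $J(t)=J(\psi(t))$. As long as $\psi\ne0$,
$$
D:=-\langle\dot\psi,\psi\rangle=mJ^p,\qquad \dot J/J=-\|\dot\psi\|^2/D. \tag{2}
$$
After extinction, $D$ and all expressions containing the factor $D$ are set to zero.

The quotient $\varrho=(J/\|\psi\|)^p$ lies between two positive constants. Under (O) we have $\frac d{dt}\|\psi\|=-\varrho\|\psi\|^{p-1}$. Hence $\psi$ vanishes in finite time if $p<2$, and it is square integrable exactly when $p<4$. Under (N) we have $\frac d{dt}\|\psi\|=-\varrho\|\psi\|$, so the decay is exponential. Under (TRC), Eq. (2) gives $J(t)=J(0)e^{-t}$.

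By the *spectrum of the flow* we mean the density of dissipated energy,
$$
S(t)=-\tfrac{d}{dt}\|\psi(t)\|^2=2D(t),\qquad \int_0^\infty S=\|f\|^2 .
$$

### 2.2 Symmetric DMD

Fix a step $h>0$. Put $\psi_k=\psi(kh)$ and $d_k=\psi_k-\psi_{k+1}$ for all $k\ge0$. Let $\lfloor t\rfloor$ be the last sampling time not exceeding $t$. Define the sampled flow and its Gramian by
$$
x(t)=\psi(\lfloor t\rfloor),\qquad G=\int_0^\infty xx^T\,dt=h\sum_k\psi_k\psi_k^T,\qquad |v|_G^2=\langle Gv,v\rangle .
$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the snapshot matrix. Let $\Pi$ project onto its first $r\le\operatorname{rank}G$ left singular vectors, and put $\hat f=\Pi f$. *Full rank* means $r=\operatorname{rank}G$. In that case $\hat f=f$ and $\sigma_{r+1}=0$.

Let $X$ and $Y$ have columns $\Pi\psi_k$ and $\Pi\psi_{k+1}$. S-DMD [1] minimizes the Frobenius norm of $Y-FX$ over symmetric $F$ on the range of $\Pi$. Equivalently, it solves
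$$FXX^T+XX^TF=XY^T+YX^T .$$
The right side equals $XX^T+YY^T-(X-Y)(X-Y)^T$, and $YY^T=XX^T-\hat f\hat f^T$. Therefore $B=(I-F)/h$ solves, on the range of $\Pi$,
$$
BG+GB=\Pi\Big(ff^T+\sum_kd_kd_k^T\Big)\Pi. \tag{3}
$$

We also allow *dense sampling*, $h=0$, always at full rank. Then $\lfloor t\rfloor=t$, $x=\psi$, and the terms $d_k$ are absent. In this case Eq. (3) is the normal equation for minimizing $\int\|\dot\psi+B\psi\|^2$ over symmetric $B$.

The *modes* $\phi_i$ are orthonormal eigenvectors of $B$. Put $\alpha_i=\langle f,\phi_i\rangle$ and $\delta_i^2=\sum_k\langle d_k,\phi_i\rangle^2$. By (3), the eigenvalue of $\phi_i$ is $(\alpha_i^2+\delta_i^2)/(2|\phi_i|_G^2)\ge0$. A mode with eigenvalue zero has $\alpha_i=\delta_i=0$, and we omit it. We write the other eigenvalues as $1/T_i$, so that
$$
2|\phi_i|_G^2=T_i(\alpha_i^2+\delta_i^2). \tag{4}
$$

We call $T_i$ the *lifetime* of the mode. For $h>0$ it equals $h/(1-\mu_i)$, where $\mu_i$ is the eigenvalue of $F$. We use it in place of the extinction time estimates of [1]; it requires no knowledge of $R$ or $p$. The reconstruction and the ideal low-pass filter are
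$$
y(t)=e^{-tB}\hat f=\sum_i\alpha_ie^{-t/T_i}\phi_i,\qquad f_{>t}=\sum_{T_i>t}\alpha_i\phi_i .
$$
We measure the error by
$$
\mathcal E=\int_h^\infty\|x(t)-y(t)\|^2\,\frac{dt}t .
$$
Every octave of scales has the same weight in $\mathcal E$, and a signal may occupy arbitrarily many octaves.

## 3 S-DMD for general initial data

In this section $1\le p<2$, the clock is (O) or (N), and $h\ge0$.

### 3.1 What the symmetric fit preserves

Call a curve $z$ *dominated* if $\int_0^\infty\langle z(t),v\rangle^2dt\le|v|_G^2$ for all $v$. The curve $x$ is dominated by definition.

**Lemma 1 (Domination).** *The curves $y$ and $e^{-tB}\Pi d_k$ are dominated.*

*Proof.* Let $Q$ be the right side of (3). On the range of $\Pi$,
$$\frac d{dt}\big(e^{-tB}Ge^{-tB}\big)=-e^{-tB}Qe^{-tB}.$$
Hence $\int_0^\infty e^{-tB}Qe^{-tB}dt\preceq\Pi G\Pi$. Since $\Pi$ commutes with $G$, we also have $\Pi G\Pi\preceq G$. ∎

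This is the standard integral formula for a Lyapunov equation. For $h=0$, the matrices $B$ and $G$ enter (3) symmetrically. Pushnitski and Treil [11] use the same symmetry in the inverse spectral theory of Hankel operators.

To compare the two curves we use the pairing
$$[a,b]=\langle a,f-b\rangle,$$
which measures the overlap between what $a$ retains and what $b$ has removed. Expanding both sides gives
$$
\|x-y\|^2=[x,y]+[y,x]-[x,x]-[y,y], \tag{5}
$$
$$
\|a-y\|^2+\|b-y\|^2+2[y,y]=\|b\|^2-\|a\|^2+2[y,b]+2[a,y]-2[a,a]. \tag{6}
$$
Homogeneity will show that what the flow removes early has little overlap with what it retains later. Lemma 1 then transfers this property to the linear model.

### 3.2 Estimates for the flow

Fix $0\le\theta<1-p/2$. A *weight* is a function $w:(0,\infty)\to(0,1]$ which is constant on $(0,h]$ and satisfies
$$w(t)\le w(s)\max(s/t,t/s)^\theta\qquad\text{for all }s,t>0 .$$
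When $w=1$ we take $\theta=0$. Put
$$
E_w=\int_0^\infty wD,\qquad \ell_n(s)=\left(\frac1s\int_s^\infty\frac{J(t)^n}{J(s)^n}\,dt\right)^{1/n}.
$$
In particular, $E_1=\|f\|^2/2$.

**Lemma 2 (Dissipation estimates).**

1. *$|\langle\dot\psi(s),\psi(t)\rangle|\le D(s)J(t)/J(s)$ for almost every $s$ and every $t$.*
2. *$\|\psi(s)-\psi(t)\|^2\le4\int_s^tD$ for $s\le t$.*
3. *$\int_0^\infty w(s)\,s\,\|\dot\psi(s)\|^2ds\le(1+\theta)E_w$.*
4. *For $n\ge2$, with $\kappa=1$ under (O) and $\kappa=2$ under (N),*
$$
\int_0^\infty wD\,\ell_n\le\kappa\Big[\tfrac pn\,\mathrm{Beta}\big(1-\tfrac pn-\theta,\tfrac pn\big)\Big]^{1/p}E_w .
$$

Part 2 is Bruck's inequality for even functionals [13]. Part 4 rests on a weighted form of Stechkin's inequality and on the known monotonicity of the Rayleigh quotient (see [14]). We include the proofs.

*Proof.* Part 1 follows from (1). Since $J(t)$ is nonincreasing, it gives
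$$
\|\psi(s)-\psi(t)\|^2=-2\int_s^t\langle\dot\psi(u),\psi(u)-\psi(t)\rangle\,du\le4\int_s^tD .
$$

For both clocks $m$ is nonincreasing, so (2) gives $-\dot D\ge p\|\dot\psi\|^2$. Integrating by parts and using $(sw)'\le(1+\theta)w$ proves part 3.

For part 4, let $q=n/p>1$. We first claim that
$$
\int_s^\infty\frac{J(t)^n}{J(s)^n}\,dt\le\kappa\int_s^\infty\frac{D(t)^q}{D(s)^q}\,dt. \tag{7}
$$
Under (O) the integrands are equal.

Under (N) we have $J=\varrho^{1/p}\|\psi\|$ and $D=\varrho\|\psi\|^2$. The quotient $\varrho$ is nonincreasing, because (2) and Cauchy–Schwarz give $\dot J/J\le-D/\|\psi\|^2=\frac d{dt}\ln\|\psi\|$. Substitute $u=\|\psi(t)\|/\|\psi(s)\|$, so that $du=-\varrho u\,dt$. The function $g(u)=(\varrho(t)/\varrho(s))^{q-1}$ is nondecreasing. Up to the common factor $1/\varrho(s)$, the two integrals in (7) are $\int_0^1u^{n-1}g$ and $\int_0^1u^{2q-1}g$. Now
$$k\int_0^1u^{k-1}g(u)\,du=\int_0^1g(v^{1/k})\,dv$$
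is nondecreasing in $k$, and $n\le2q$. This proves (7) with the factor $2q/n\le2$.

By (7), $D\ell_n\le\kappa D^{1-1/p}H^{1/p}$, where $H(s)=(s^{-1}\int_s^\infty D^q)^{1/q}$. Since $D$ is nonincreasing,
$$
\frac d{dt}\Big(\int_s^tD^q\Big)^{1/q}\le\frac1q(t-s)^{1/q-1}D(t).
$$
Integrate in $t$, and then against $w(s)s^{-1/q}ds$. This gives
$$
\int_0^\infty wH\le\frac1q\int_0^\infty w(t)D(t)\int_0^t\Big(\frac ts\Big)^\theta s^{-1/q}(t-s)^{1/q-1}ds\,dt=\frac1q\mathrm{Beta}\big(1-\tfrac1q-\theta,\tfrac1q\big)E_w .
$$
Hölder's inequality finishes the proof. ∎

The central quantity is a weighted length of the trajectory, measured by its own Gramian:
$$
A_w=\frac{w(h)}{\sqrt h}\,|d_0|_G+\int_h^\infty\frac{w(s)}{\sqrt s}\,|\dot\psi(s)|_G\,ds .
$$
The first term is absent when $h=0$.

**Lemma 3 (Length in the Gramian).** *We have $A_w\le\int_0^\infty wD\ell_2+9E_w$. If $h=0$ and $w=1$, then 9 can be replaced by 3. Consequently,*
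$$
A_w\le C_{p,\theta}E_w,\qquad A_1\le C(2-p)^{-1/2}\|f\|^2. \tag{8}
$$

*Proof.* Fix $s>h$. The number $|\dot\psi(s)|_G$ is the $L^2$ norm of $t\mapsto\langle\dot\psi(s),x(t)\rangle$.

For $t>s+h$, Lemma 2(1) bounds this function by $D(s)J(t-h)/J(s)$. This range contributes at most $\sqrt s\,D(s)\ell_2(s)$.

For $t\le s+h$, use Lemma 2(1) if $\lfloor t\rfloor\ge s$ and Lemma 2(2) otherwise. In both cases,
$$
|\langle\dot\psi(s),x(t)\rangle|\le D(s)+2\|\dot\psi(s)\|\Big(\int_{(t-h)^+}^sD\Big)^{1/2}.
$$
With $V(s)=\int_0^s(u+h)D(u)\,du$, we obtain
$$
s^{-1/2}|\dot\psi(s)|_G\le D\ell_2+\sqrt{1+h/s}\,D+2\big(s\|\dot\psi\|^2\big)^{1/2}\big(s^{-2}V\big)^{1/2}.
$$
Moreover,
$$
\int_h^\infty\frac{wV}{s^2}\,ds=\int_0^\infty(u+h)D(u)\int_{\max(u,h)}^\infty\frac{w(s)}{s^2}\,ds\,du\le\frac{2E_w}{1-\theta},
$$
and the factor 2 is not needed if $h=0$. By Cauchy–Schwarz and Lemma 2(3), the term containing $V$ contributes at most $5E_w$ to $A_w$. If $h=0$ and $w=1$, it contributes at most $2E_1$.

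It remains to treat $d_0$ when $h>0$. By Lemma 2(1), $|\langle d_0,\psi_1\rangle|\le\int_0^hD$. Also $\langle d_0,f+\psi_1\rangle=2\int_0^hD$, so $|\langle d_0,f\rangle|\le3\int_0^hD$. For $t\ge2h$,
$$|\langle d_0,x(t)\rangle|\le\int_0^hD(s)\frac{J(t-h)}{J(s)}\,ds .$$
Minkowski's inequality now gives $h^{-1/2}|d_0|_G\le\int_0^hD\,(4+\ell_2)$. Adding the estimates proves the first assertions.

Finally, (8) follows from Lemma 2(4) with $n=2$. For $\theta=0$ the Beta factor is at most $C/(2-p)$, and $(2-p)^{1/2-1/p}$ is bounded on $[1,2)$. ∎

**Lemma 4 (Overlaps).** *Let $\Lambda\ge1$. All integrals below are over $(0,\infty)$.*

1. *$\int|[x,x]|\,dt/t\le C\|f\|^2$.*
2. *For every dominated curve $z$,*
$$\int\big|[z(t),x(t/\Lambda)]\big|\,w\,\frac{dt}t\le\frac{\Lambda^{\theta-1/2}}{\sqrt{1-2\theta}}\,A_w .$$
3. *With a constant $C_\theta$ that equals $\sqrt{\ln2}$ when $\theta=0$,*
$$\int\big|\langle x(\Lambda t),\hat f-y(t)\rangle\big|\,w\,\frac{dt}t\le C_\theta\Lambda^{-1/2}\sum_iw(T_i)(\alpha_i^2+\delta_i^2).$$
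4. *At full rank, $\sum_iw(T_i)\delta_i^2\le C_\theta(E_w+A_w)$.*

*Proof.* (1) We have $[x,x](t)=-\int_0^{\lfloor t\rfloor}\langle\dot\psi(s),x(t)\rangle\,ds$. If $\lfloor t\rfloor\ge s>0$, then $\lfloor t\rfloor\ge\max(s,t/2)$. By Lemma 2(1) and Hölder's inequality, the integral is at most
$$
\int D(s)\Big(\ln2+\int_s^\infty\frac{J(t)}{J(s)}\frac{dt}t\Big)ds\le C\int D\,(1+\ell_4).
$$
Apply Lemma 2(4) with $n=4$. Its constant is bounded for $1\le p<2$.

(2) The vector $f-x(t/\Lambda)$ vanishes for $t<\Lambda h$. For larger $t$ it equals $d_0-\int_h^{\lfloor t/\Lambda\rfloor}\dot\psi$. By domination and Cauchy–Schwarz,
$$
\int_{\Lambda s}^\infty|\langle z(t),v\rangle|\,w(t)\frac{dt}t\le\frac{\Lambda^{\theta-1/2}}{\sqrt{1-2\theta}}\,\frac{w(s)}{\sqrt s}\,|v|_G .
$$
Use this with $(s,v)=(h,d_0)$, and with $v=\dot\psi(s)$ integrated over $s>h$.

(3) Expand $\hat f-y=\sum_i\alpha_i(1-e^{-t/T_i})\phi_i$. By (4),
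$$\int\langle x(\Lambda t),\phi_i\rangle^2dt=\frac{T_i(\alpha_i^2+\delta_i^2)}{2\Lambda}.$$
Also,
$$
\int\frac{w^2(1-e^{-t/T_i})^2}{t^2}\,dt\le\frac{w(T_i)^2}{T_i}\int\max(u,1/u)^{2\theta}\,\frac{(1-e^{-u})^2}{u^2}\,du .
$$
The last integral is finite since $\theta<1/2$, and it equals $2\ln2$ for $\theta=0$. Apply Cauchy–Schwarz to each mode.

(4) We may assume $h>0$. Put $s_k=(k+1)h$, and split $\sum_{k,i}w(T_i)\langle d_k,\phi_i\rangle^2$ according to the size of $T_i$.

If $T_i\le s_k$, then $w(T_i)\le(k+1)w(s_k)$, because $w$ is constant on $(0,h]$. We have $\|d_0\|^2\le4\int_0^hD$, and for $k\ge1$,
$$(k+1)\|d_k\|^2\le2\int_{kh}^{s_k}s\|\dot\psi\|^2ds .$$
By Lemma 2(3), these terms add up to at most $CE_w$.

For the other terms, put $n_k(t)=\sum_{T_i>t}\langle d_k,\phi_i\rangle^2$. If $u\le t$, then $\langle e^{-uB}d_k,d_k\rangle\ge n_k(t)/e$. Lemma 1 therefore gives $n_k(t)\le e\,t^{-1/2}|d_k|_G$. Hence
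$$
\sum_{T_i>s_k}w(T_i)\langle d_k,\phi_i\rangle^2\le w(s_k)\sum_{j\ge0}2^{(j+1)\theta}n_k(2^js_k)\le C_\theta\frac{w(s_k)}{\sqrt{s_k}}|d_k|_G .
$$
Since $w(s)/\sqrt s$ is nonincreasing, the sum over $k$ is at most $C_\theta A_w$. ∎

### 3.3 The error over all scales

**Theorem 1 (Total error).** *Let $1\le p<2$, let the clock be (O) or (N), and let $h\ge0$. For every $M$, $J$, $f$ and $r$ as in Section 2,*
$$
\mathcal E\le\Big(\ln\frac1{2-p}+C\Big)\|f\|^2+2\sigma_{r+1}^2 .
$$
*For $p=1$, the clock (O) and $h=0$, we have $\mathcal E\le3\|f\|^2$.*

*Proof.* Take $w=1$ and $\Lambda=1/(2-p)$. Apply (6) with $a=x(t)$ and $b=x(t/\Lambda)$, and integrate over $t>h$ against $dt/t$. Since $[y,y]\ge0$, the left side is at least $\mathcal E$. We bound the terms on the right.

- By Frullani's formula, $\|b\|^2-\|a\|^2$ integrates to $\|f\|^2\ln\Lambda$.
- By Lemmas 1 and 4(2) and Eq. (8), $[y,b]$ contributes at most $\Lambda^{-1/2}A_1\le C\|f\|^2$.
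- By Lemma 4(1), $[a,a]$ contributes at most $C\|f\|^2$ in absolute value.
- We have $[a,y]=\langle x,\hat f-y\rangle+\langle x,f-\hat f\rangle$. Lemma 2(2) gives $\sum_i\delta_i^2\le\sum_k\|d_k\|^2\le2\|f\|^2$. So the first summand contributes at most $C\|f\|^2$, by Lemma 4(3).

The second summand vanishes at full rank. Otherwise $h>0$, and it contributes at most
$$
h^{-1/2}|f-\hat f|_G\le\sigma_{r+1}\|f-\hat f\|\le\sigma_{r+1}^2,
$$
because $f$ is a column of the snapshot matrix. This proves the general bound.

For the last assertion use (5). Now $D=J$, so Lemma 2(1) gives $|[x,x]|\le tD(t)$, which integrates to $E_1$. The term $[y,x]$ contributes at most $A_1\le(\pi/2+3)E_1$. The term $[x,y]$ contributes at most $\sqrt{\ln2}\,\|f\|^2$, and $[y,y]$ integrates to exactly $\ln2\,\|f\|^2$. The resulting constant is $\pi/4+2+\sqrt{\ln2}-\ln2<3$. ∎

**Corollary 1 (Filters and spectra).** *In the setting of Theorem 1, at full rank,*
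$$
\int_h^\infty\|x(t)-f_{>t}\|^2\frac{dt}t\le2\mathcal E+C\|f\|^2,\qquad
\int_h^\infty\Big|\|x(t)\|^2-\|f_{>t}\|^2\Big|\frac{dt}t\le\mathcal E+C\|f\|^2 .
$$

*Proof.* By orthogonality of the modes, both $\|y-f_{>t}\|^2$ and $\big|\|y\|^2-\|f_{>t}\|^2\big|$ integrate to at most $C\|f\|^2$. This gives the first bound. For the second, apply Lemma 4(1) and 4(3) to the identity $\|y\|^2-\|x\|^2=\|x-y\|^2+2[x,x]-2[x,y]$. ∎

For $h=0$ and $\|f\|=1$, the second integral is the Wasserstein distance $W_1$, on the axis $\ln t$, between $S(t)\,dt$ and the S-DMD spectrum, which has mass $\alpha_i^2$ at $T_i$. On average, then, S-DMD misplaces energy by a number of octaves bounded in terms of $p$ alone.

### 3.4 The error at a single scale

**Theorem 2 (Locality).** *Let $1\le p<2$ and $0\le\theta<1-p/2$. Let the clock be (O) or (N), let $h\ge0$, and assume full rank. Write $\bar s=\max(s,h)$. Then for every $t>0$ with $t\ge h$,*
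$$
\|\psi(t)-f_{>t}\|^2\le C_{p,\theta}\int_0^\infty\min\Big(\frac{\bar s}t,\frac t{\bar s}\Big)^{\theta}S(s)\,ds. \tag{9}
$$

*Proof.* Use the weight $w(s)=\min(\bar s/t,t/\bar s)^\theta$. The integral in (9) is then $2E_w$. Put $\widetilde E_w=\sum_iw(T_i)\alpha_i^2$.

Apply (6) at time $u$, with $a=x(\Lambda u)$ and $b=x(u)$, and integrate over $(0,\infty)$ against $w(u)\,du/u$. Restricting the $i$th term of $[y,y]$ to $T_i\le u\le2T_i$ shows that $2[y,y]$ integrates to at least $c\widetilde E_w$.

On the right side, $\|b\|^2-\|a\|^2=2\int_{\lfloor u\rfloor}^{\lfloor\Lambda u\rfloor}D$. The condition $\lfloor u\rfloor<s\le\lfloor\Lambda u\rfloor$ implies $\bar s/\Lambda\le u\le2\bar s$. So this term contributes at most $C_\Lambda E_w$.

The terms $[y,b]$ and $[a,a]$ contribute at most $C_{\Lambda,\theta}A_w$. This is Lemma 4(2) without dilation, for $z=y$ and, after the substitution $u\mapsto u/\Lambda$, for $z=x$. The term $[a,y]$ is bounded by Lemma 4(3) and 4(4). Together with (8), we get
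$$
\int_0^\infty\|x-y\|^2w\,\frac{du}u+c\widetilde E_w\le C_{\Lambda,p,\theta}E_w+C_\theta\Lambda^{-1/2}\widetilde E_w .
$$
Choose $\Lambda$, depending only on $\theta$, so that the last term is absorbed on the left. Then
$$
\int_0^\infty\|x-y\|^2w\,\frac{du}u+\widetilde E_w\le C_{p,\theta}E_w. \tag{10}
$$

We have $w\ge1/2$ on $[t/2,2t]$. By (10), some $u\in[t,2t]$ satisfies $\|x(u)-y(u)\|^2\le C_{p,\theta}E_w$. Since $\lfloor u\rfloor\in[t/2,2t]$, Lemma 2(2) gives $\|\psi(t)-x(u)\|^2\le8E_w$. Finally,
$$
\|y(u)-f_{>t}\|^2\le4\sum_i\alpha_i^2\min(T_i/t,t/T_i)^2\le4\widetilde E_w .
$$
The triangle inequality and (10) give (9). ∎

Thus the S-DMD filter is accurate inside every wide gap of the spectrum, whatever the flow does on either side of the gap.

**Remark 1 (Spectral TV filtering).** For $p=1$ and the clock (O), the ideal low-pass filter of [3, 4] is $\psi(t)-t\dot\psi(t)$, with the right derivative. The speed is nonincreasing, so Lemma 2(3) gives
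$$\|t\dot\psi(t)\|^2\le C\int_{t/2}^ts\|\dot\psi\|^2ds\le CE_w .$$
Hence (9) also holds with this filter in place of $\psi(t)$.

**Remark 2 (The norm rescaling).** If $P(f)=\lambda f$, the solution under (N) is $e^{\lambda\|f\|^{2-p}t}f$. Its snapshots form a geometric sequence, which S-DMD reproduces exactly. So (N) has the property for which (TRC) was designed, and it also satisfies Theorems 1 and 2.

### 3.5 Recovery of separated components

Suppose that under (O) the flow has the form
$$
\psi(t)=\sum_{j=1}^na(t/\tau_j)f_j,\qquad a(t)=\big[(1-t)^+\big]^{1/(2-p)}, \tag{11}
$$
with pairwise orthogonal $f_j$. Every discrete one-dimensional TV flow has this form, with $f_j$ its spectral components [4, 6].

Put $s_0=0$, $s_n=\infty$, and $s_j=\sqrt{\tau_j\tau_{j+1}}$ for $0<j<n$. Let $g_j$ be the sum of the terms $\alpha_i\phi_i$ with $s_{j-1}<T_i\le s_j$.

**Corollary 2 (Separated components).** *Assume (11), full rank, $h\le\tau_1$, and $\tau_{j+1}\ge\Lambda\tau_j$ with $\Lambda\ge2$. For $0<\theta<1-p/2$,*
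$$
\sum_{j=1}^n\|g_j-f_j\|^2\le C_{p,\theta}\,\Lambda^{-\theta/2}\|f\|^2 .
$$

*Proof.* We have $S(s)=\sum_k\|f_k\|^2\tau_k^{-1}b(s/\tau_k)$, where $b=-(a^2)'$ is bounded and supported in $[0,1]$. For $0<j<n$, the weight in (9) at $t=s_j$ satisfies
$$w(u\tau_k)\le u^{-\theta}\Lambda^{-\theta|k-j-1/2|},\qquad 0<u\le1 .$$
Also $\|\psi(s_j)-\sum_{k>j}f_k\|^2\le C_p\sum_{k>j}(s_j/\tau_k)^2\|f_k\|^2$. Theorem 2 therefore gives
$$
\Big\|f_{>s_j}-\sum_{k>j}f_k\Big\|^2\le C_{p,\theta}\sum_k\Lambda^{-\theta|k-j-1/2|}\|f_k\|^2 .
$$
The left side vanishes for $j=0$ and $j=n$. Take differences of consecutive terms and sum over $j$. ∎

## 4 Results for explicit flows

In this section $h=0$.

### 4.1 Sharpness of the estimates

In the following family of flows, the coordinates $1,\dots,L$ decay one after another. Much later they perform small, linearly independent oscillations. These carry almost no energy, but they last long enough to inflate the Gramian.

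**Lemma 5 (Late oscillations).** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $1\le p<4$, let $L\ge1$ be an integer, let $\gamma\ge1$, and let $0<\varepsilon\le c_04^{-L}$. Then there is a norm $J$ on $\mathbb R^{L+2}$ for which the flow (O) from $f=(1,\dots,1,\gamma,0)$ satisfies:*

1. *$|v|_G^2\ge c_0\gamma^2\varepsilon^{2-p}\sum_{j\le L}4^j(v^{(j)})^2$ for all $v$;*
2. *$|\psi^{(j)}(t)|\le2^j\max(\varepsilon,2t^{-1/p})$ for $j\le L$;*
3. *if $L=1$ and $p<2$, then $J(f)=1/2$, and the flow reaches the point $(2\varepsilon,\gamma,0)$, where $J=\varepsilon$, before time $4/(2-p)$.*

The proof is in Appendix A. Let $\mathcal C(p)$ be the supremum of $\mathcal E/\|f\|^2$ over all $M$, $J$ and $f$, for the clock (O) and $h=0$.

**Theorem 3 (Sharpness).** *For the clock (O) and $h=0$:*

1. *$\mathcal C(p)\big/\ln\frac1{2-p}\to1$ as $p\uparrow2$.*
2. *$\mathcal C(p)=\infty$ for $2\le p<4$. For $2<p<4$ this happens already in $\mathbb R^3$.*
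3. *If $1\le p<2$ and $\theta>1-p/2$, then (9) fails for every constant, already in $\mathbb R^3$.*

For $p\ge4$ the Gramian diverges, so the fit to the whole trajectory is not defined.

*Proof.* **Parts 1 and 2.** Take the flow of Lemma 5, and put
$$t_j=2^{pj},\qquad K=c_0\gamma^2\min_{j\le L}(2^j\varepsilon)^{2-p}.$$
Then $|v|_G^2\ge Kt_j(v^{(j)})^2$. By (4), $|\phi_i^{(j)}|\le|\alpha_i|\big(T_i/(Kt_j)\big)^{1/2}$. Hence
$$
\sum_{j\le L}\int_0^{Kt_j}|1-y^{(j)}(t)|\frac{dt}t\le\sum_i\alpha_i^2\sum_{j\le L}\omega(Kt_j/T_i)\le C\|f\|^2 .
$$
Here $\omega(u)=u^{-1/2}\int_0^u(1-e^{-t})\,dt/t\le C\min(u,1/u)^{1/4}$, and we used $t_{j+1}\ge2t_j$.

Suppose $K\ge1$. From $z^2\ge2z-1$ we get
$$(y^{(j)}-\psi^{(j)})^2\ge1-2|1-y^{(j)}|-2|\psi^{(j)}| .$$
Integrate over $[t_j,Kt_j]$ against $dt/t$ and sum over $j$. Lemma 5(2) and the bound $\sum_{j\le L}2^{j+1}\varepsilon\le1/2$ give
$$
\frac{\mathcal E}{\|f\|^2}\ge\frac{L-1/2}{L+\gamma^2}\,\ln K-C. \tag{12}
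$$

As $p\uparrow2$, choose $L$ to be the integer part of $1/(2-p)$, and take $\varepsilon=c_04^{-L}$ and $\gamma^2=L/\ln L$. Then $K\ge c\gamma^2$, and the right side of (12) is at least $(1-o(1))\ln L$. Together with Theorem 1, this proves part 1.

For $p=2$ the same choice of $\varepsilon$ and $\gamma$ works with $L$ arbitrarily large. For $2<p<4$, take $L=\gamma=1$ and let $\varepsilon\to0$, so that $K\to\infty$.

**Part 3.** Suppose that (9) holds with some constant. Decreasing $\theta$ if necessary, we may assume $1-p/2<\theta<1$. Take $L=1$ and put $t_*=4/(2-p)$. Since $S=2J^p\le1$, we can fix $t>t_*$ so large that the range $s<t_*$ contributes at most $1/8$ to the right side of (9). Set $K=3t/c_0$ and $\gamma^2=K\varepsilon^{p-2}$, and let $\varepsilon\to0$.

For $s>t_*$ we have $S\le2\varepsilon^p$, and $\int S\le2\gamma^2$. Since $s^{-\theta}$ is decreasing,
$$
\int_{t_*}^\infty(t/s)^\theta S\,ds\le2\varepsilon^p\int_0^{\gamma^2\varepsilon^{-p}}(t/s)^\theta ds=\frac{2t^\theta K^{1-\theta}}{1-\theta}\,\varepsilon^{p-2+2\theta}\longrightarrow0 .
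$$
By Lemmas 5(3) and 2(2), $f-\psi(t)\to e_1$. So (9) implies that $v=f-f_{>t}$ satisfies $\|v-e_1\|\le1/2$ for small $\varepsilon$. Lemma 5(1) then gives $|v|_G^2\ge c_0K=3t$.

On the other hand, (4) gives
$$|v|_G\le\sum_{T_i\le t}\alpha_i^2\sqrt{T_i/2}\le\sqrt{t/2}\,\|v\|^2 .$$
Hence $|v|_G^2\le\frac t2(3/2)^4<3t$, a contradiction. ∎

### 4.2 Rayleigh quotient rescaling mixes separated eigenfunctions

On $\mathbb R^3$, with $0<\varepsilon<1$, let
$$
J(v)=|v^{(1)}|+\varepsilon|v^{(2)}|+\varepsilon^2|v^{(3)}|,\qquad f=e_1+e_2+e_3 .
$$
For every $p$, the trajectory is the curve $\psi^{(j)}=(1-\varepsilon^{j-1}\tau)^+$, $\tau\ge0$. The vectors $e_j$ are eigenfunctions.

For $p=1$ and the clock (O), Corollary 2 applies with $\Lambda=1/\varepsilon$. It shows that the three modes converge, up to sign and order, to $e_1,e_2,e_3$ as $\varepsilon\to0$. Under (TRC) they do not.

**Theorem 4 (Mixing under (TRC)).** *For this $J$ and $f$, any $p\ge1$, the clock (TRC) and $h=0$, the modes converge as $\varepsilon\to0$, up to sign and order, to the unit vectors along*
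$$
(1,0,0),\qquad(0,\varphi,1),\qquad(0,-1,\varphi),\qquad\text{where }\varphi=\tfrac{1+\sqrt5}2 .
$$
*The angle between each of the last two modes and the nearest eigenfunction of $P$ tends to $\arctan(1/\varphi)\approx31.7^\circ$. No sum of a subset of the terms $\alpha_i\phi_i$ approaches $e_2$ or $e_3$.*

*Proof.* Put $\eta=\ln(1/\varepsilon)$. Under (TRC), $e^{-t}\le J(t)\le3e^{-t}$. The upper bound gives $\psi^{(j)}\le3e^{(j-1)\eta-t}$. Along the curve we have $\tau J\le3/4$, so the lower bound gives $\tau\le e^t$ and $1-\psi^{(j)}\le e^{t-(j-1)\eta}$. Thus $\psi^{(j)}$ differs from the indicator of $[0,(j-1)\eta]$ by at most 4 in $L^1$. Therefore
$$
G=\eta\begin{pmatrix}0&0\\0&G_*\end{pmatrix}+O(1),\qquad G_*=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
$$

The three coordinate functions are linearly independent, so $G$ is positive definite. Let $g_1\le g_2\le g_3$ be its eigenvalues and $u_1,u_2,u_3$ its eigenvectors. Then $g_1=O(1)$ and, with suitable signs, $u_1\to e_1$. The pairs $(g_a/\eta,u_a)$, $a=2,3$, converge to the eigenpairs of $G_*$ in the plane of $e_2,e_3$. In this basis, (3) reads
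$$B_{ab}=\frac{\langle f,u_a\rangle\langle f,u_b\rangle}{g_a+g_b}.$$
Hence $B_{11}\ge c$, and all other entries are $O(1/\eta)$. The lower block, multiplied by $\eta$, converges to the operator $B_*$ that solves $B_*G_*+G_*B_*=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. In the basis $e_2,e_3$,
$$
B_*=\frac16\begin{pmatrix}2&1\\1&1\end{pmatrix}.
$$

One mode therefore tends to $e_1$, and the other two have eigenvalues $O(1/\eta)$. By the first row of the eigenvalue equation, their $u_1$ components are $O(1/\eta)$. Multiplying the other two rows by $\eta$ shows that they tend to the eigenvectors of $B_*$, which lie along $(\varphi,1)$ and $(-1,\varphi)$.

The nonzero coordinates of an eigenfunction of $P$ have absolute values proportional to $\varepsilon^{j-1}$. So every eigenfunction lies within an angle $O(\varepsilon)$ of a coordinate axis, which gives the stated angle.

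Finally, a limiting subset sum in the plane of $e_2,e_3$ is $0$, $e_2+e_3$, or a multiple of one of the two limiting modes. None of these is $e_2$ or $e_3$. ∎

In this example (TRC) replaces the time scales $\varepsilon^{-1}$ and $\varepsilon^{-2}$ by their logarithms. The ratio of the logarithms is 2 for every $\varepsilon$, so the separation is lost.

## 5 Conclusion and future work

For convex functionals of degree $1\le p<2$, a single symmetric fit sorts the energy of the flow by scale, with an error that is independent of the dimension and of the number of scales. The fit controls the Gramian of the linear model, and homogeneity makes that control sufficient. It ceases to be sufficient at $p=2$.

The choice of clock matters. The rescaling (TRC) is exact for one eigenfunction but can mix separated ones. The rescaling (N) is also exact for one eigenfunction, and it retains Theorems 1 and 2. This makes (N) a natural choice for OrthoNS when $p$ is known.

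We have not settled the endpoint $\theta=1-p/2$ or the best constant for $p=1$. Noisy snapshots and the iterates of explicit schemes are not covered by our proofs.

**List of Symbols**

| Symbol | Meaning |
|---|---|
| $J$, $R=J^p/p$, $P$ | Norm, functional, negative subgradient |
| $S=2D$ | Spectrum of the flow |
| $h$, $x$, $d_k$ | Sampling step, sampled flow, increments |
| $G$, $B$ | Gramian and S-DMD generator |
| $\phi_i,\alpha_i,T_i$ | Modes, coefficients, lifetimes |
| $y$, $f_{>t}$ | Reconstruction and low-pass filter |
| $\mathcal E$ | Squared error integrated over all scales |
| $E_w$, $A_w$ | Weighted dissipation and weighted length |

## Appendix A. Proof of Lemma 5

We prescribe the trajectory and then build the norm from it. Realizing a given curve as a convex gradient flow is a known idea, see [15]. Here the functional must also be homogeneous.

**A criterion.** Let $u(s)$ be a piecewise $C^1$ curve with $\langle u',u\rangle<0$, and let $\rho(s)>0$ be continuous. Put
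$$\zeta=\frac{\rho\,u'}{\langle u',u\rangle},\qquad\text{so that }\langle\zeta,u\rangle=\rho .$$
Suppose that a norm $J$ satisfies $J(u(s))\le\rho(s)$ and $|\langle\zeta(s),\cdot\rangle|\le J$ along the curve. Then $J(u)=\rho$ and $\zeta\in\partial J(u)$. After the time change
$$
dt=-\rho^{-p}\langle u',u\rangle\,ds, \tag{13}
$$
we have $du/dt=-\rho^{p-1}\zeta\in-\partial R(u)$. By uniqueness, $u$ is an initial piece of the flow (O).

We identify $\mathbb R^{L+2}$ with $\mathbb R^L\times\mathbb C$ and build the curve in two stages.

**First stage.** Let $\rho$ decrease from $1/2$ to $\varepsilon$, and put
$$u=\big((\min(1,2^j\rho))_{j\le L};\ \gamma\big).$$
This stage starts at $f$. With $I=\{j\le L:2^j\rho<1\}$, we have $\zeta=\sum_{j\in I}2^je_j\big/\sum_{j\in I}4^j$. Hence $|\langle\zeta,v\rangle|\le\max_{j\le L}2^{-j}|v^{(j)}|$.

**Second stage.** For $0\le s\le1/2$, put
$$
u(s)=\big((\varepsilon2^je^{-3s}\cos4\pi js)_{j\le L};\ \gamma e^{(-1+i)s}\big),\qquad \frac{\rho'}\rho=\frac{\|u'\|^2}{\langle u',u\rangle},\qquad\rho(0)=\varepsilon .
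$$
This stage starts where the first one ends. Let $U=u/\gamma$ and
$$g(s,\tau)=-\frac{\varepsilon}{\rho(\tau)}\langle U'(s),U(\tau)\rangle .$$
The equation for $\rho$ says that $\partial_\tau g=0$ at $\tau=s$.

If the first $L$ coordinates are dropped, then $\rho'/\rho=-2$. With $\Delta=\tau-s$, we then have
$$
g=\sqrt2\,e^\Delta\cos(\Delta+\pi/4),\qquad\partial_\tau^2g=-2\sqrt2\,e^\Delta\sin(\Delta+\pi/4).
$$
Since $|\Delta|\le1/2<\pi/4$, these are uniformly positive and uniformly negative, respectively.

The first $L$ coordinates of $U$, as a Euclidean vector, have $C^2$ norm at most $C\varepsilon L^22^L\le Cc_0$. The quantities $g$, $\partial^2_\tau g$ and $\rho'/\rho$ depend only on inner products of $U,U',U''$, and they do so continuously in the uniform norm. So a sufficiently small absolute constant $c_0$ ensures
$$
g>0,\qquad\partial_\tau^2g<0,\qquad-3\le\rho'/\rho\le-1,\qquad-\langle U',U\rangle\ge c,\qquad\|U'\|\le C .
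$$
By concavity, $g(s,\tau)\le g(s,s)$. Decreasing $c_0$ if needed, we obtain for $s,\tau\in[0,1/2]$
$$
0<\langle\zeta(s),u(\tau)\rangle=\rho(\tau)\frac{g(s,\tau)}{g(s,s)}\le\rho(\tau),\qquad\|\zeta(s)\|\le C\varepsilon\le2^{-L-1}. \tag{14}
$$

**The norm.** With $\zeta(s)$ from the second stage, define
$$
J(v)=\max\Big\{\max_{j\le L}2^{-j}|v^{(j)}|,\ \max_{0\le s\le1/2}|\langle\zeta(s),v\rangle|\Big\}.
$$
This is a norm, because the planar parts of the $\zeta(s)$ span $\mathbb C$. It satisfies $|\langle\zeta,\cdot\rangle|\le J$ for the vectors $\zeta$ of both stages.

On the second stage, $J(u)\le\rho$ follows from (14) and $\rho(s)\ge\varepsilon e^{-3s}$. On the first stage, $2^{-j}u^{(j)}\le\rho$, and $u$ is within $2^{L+1}(\rho-\varepsilon)$ of the junction point. So (14) gives $|\langle\zeta(s),u\rangle|\le\varepsilon+(\rho-\varepsilon)=\rho$. The criterion therefore applies.

**Parts 2 and 3.** On the first stage, (13) reads
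$$dt=\rho^{1-p}\sum_{j\in I}4^j\,|d\rho|\le\tfrac43\rho^{-1-p}|d\rho| .$$
Hence $J(t)\le2t^{-1/p}$ there, and $J(t)\le\varepsilon$ at all later times. Since $|\psi^{(j)}|\le2^jJ$, part 2 follows.

For $L=1$ we have $dt=4\rho^{1-p}|d\rho|$. If $p<2$, the first stage thus lasts less than $4/(2-p)$. This proves part 3.

**Part 1.** On the second stage $dt\ge c\gamma^2\varepsilon^{-p}ds$. For any $v$,
$$
e^{3s}\langle u(s),v\rangle=q(s)+k(s),\qquad q(s)=\varepsilon\sum_{j\le L}2^jv^{(j)}\cos4\pi js,
$$
where $k$ lies in the span of $e^{2s}\cos s$ and $e^{2s}\sin s$.

The function $q$ is symmetric about $s=1/4$. No nonzero element of this fixed two-dimensional span is symmetric about that point. So in $L^2(0,1/2)$, the norm of $k$ is at most an absolute constant times the norm of its antisymmetric part, and hence at most $C\|q+k\|_{L^2}$. It follows that $\|q\|_{L^2}\le C\|q+k\|_{L^2}$. By orthogonality of the cosines,
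$$
|v|_G^2\ge c\gamma^2\varepsilon^{-p}\|q\|_{L^2}^2=\tfrac c4\,\gamma^2\varepsilon^{2-p}\sum_{j\le L}4^j(v^{(j)})^2 .
$$
Decreasing $c_0$ once more proves part 1. ∎
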